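\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rema}{Remark}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\RR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ob}{\bar\omega}

\title{\bf Best prediction under a nested error model with a design-based guarantee for every finite population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Empirical best (EB) predictors based on a nested error model for log income improve on direct estimators when the model holds, but carry no guarantee when it fails. We show that the whole gain can be kept with essentially none of the risk. We consider means, poverty rates and other additive parameters of $D$ areas, with samples of bounded size $n_d\ge2$ drawn from large populations with equal or unequal probabilities. For large $D$ we construct a predictor with two properties. For every finite population, with no model and no bound on the incomes, its design mean squared error (MSE), summed over the areas, is at most $1+\exp(-2^{\kappa D})$ times that of the Horvitz--Thompson estimator, where $\kappa>0$. Under the model, its MSE in each area equals that of the EB predictor up to $o(D^{-1})$. We also give an MSE estimator that is design-conservative for every population and asymptotically unbiased under the model. For mean income under simple random sampling, every $\kappa<1$ is attainable, whereas $\kappa>1$ excludes any asymptotic gain. Normality on the log scale enters through Hardy's uncertainty principle, and the corresponding statement is false for some other models.
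\end{quote}

\section{Introduction}

Small area estimates of income and poverty are commonly obtained by fitting the nested error model of Battese, Harter and Fuller (1988) to log income. Molina and Rao (2010) introduced EB predictors of poverty indicators under this model. Berg and Chandra (2014) and Mart\'in and Molina (2014) treated the area mean, and the latter authors obtained the exact MSE of the best predictor and studied second-order approximations to the MSE of its empirical version. The purpose of these methods is to improve on direct estimators. The improvement, however, is calculated under the model, whereas the variance of a direct estimator is calculated under the sampling design and is valid for whatever population is being sampled. The difference matters in practice. In their application to Mexico, Mart\'in and Molina (2014) tune the transformation and discard an outlying municipality before comparing the EB predictor with the Horvitz--Thompson estimator. One would like a predictor that is as good as the EB predictor when the model is true, and no worse than the direct estimator for any population.

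For normal direct estimators with known variances, the estimator of James and Stein (1961) gives a guarantee of this kind, and it motivated the work of Fay and Herriot (1979). In finite population sampling the known answer is negative. Joshi (1979) proved that the sample means of any number of populations are jointly admissible; see also Gutmann (1982). Hence no predictor dominates them, and weaker forms of protection have been sought. Pseudo-EB methods are design consistent, which is informative only for large area samples (You and Rao, 2002; Acero, Morales and Molina, 2026). The observed best predictor of Jiang, Nguyen and Rao (2011) minimizes an estimated MSE within a family of linear predictors. McCormack and Hoff (2020) obtain dominance without normality, using known variances and boundedness or moment restrictions. Holding out units permits model-free learning and comparison of predictors (Ignatiadis et al., 2023; Dong and Li, 2026; Kawano, Li and Parker, 2026), but what is validated directly is a predictor based on a smaller sample. Rao and Rao (2026) give a recent review.

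Here we show that the obstruction found by Joshi disappears once a relative excess of $\exp(-2^{\kappa D})$ is tolerated, where $D$ is the number of areas. Our main result, Theorem \ref{main}, gives a predictor that respects this bound for every finite population and has the model MSE of the EB predictor up to $o(D^{-1})$. Thus the guarantee costs nothing even at the second order. The formulation is a restricted Bayes problem in the sense of Hodges and Lehmann (1952). We know of no earlier predictor that is asymptotically best under this model and whose worst-case ratio of design MSE to direct variance tends to one.

A preliminary test of the model does not by itself give such a result. Incomes are unbounded, so an area mean can be driven by units that are almost never sampled. The direct variance can be arbitrarily small, so a small additive error need not be a small relative error. Most importantly, the design MSE of a nonlinear function of $n_d$ units involves $n_d+1$ units, and in general it has no unbiased estimator. Indeed, two models can give the data exactly the same distribution while the best predictor for one is worse than the sample mean under the other (Proposition \ref{binary}). We prove that this cannot happen for the normal nested error model, even with two units per area. From this we deduce that there is a statistic whose design expectation bounds the excess risk for every population, and which is almost unbiased under the model.

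Several tools are borrowed. Proving dominance through an estimate of the risk is due to Stein (1981), and limiting the distance to the direct estimator is due to Efron and Morris (1972). Hardy's theorem is known to imply that Gaussian functions are extremal among nonnegative positive definite functions (Jaming, Matolcsi and R\'ev\'esz, 2009, Proposition 4.1). We combine this with the upper envelope argument of Choquet theory (Phelps, 2001). Our lower bound is a quantitative version of the differential inequality method of Hodges and Lehmann (1951), applied face by face as in stepwise Bayes arguments (Brown, 1981).

Section \ref{secModel} sets out the design, the model and the predictors. Section \ref{secSafe} gives a model-free construction that is valid for every $D$, and Section \ref{secCert} supplies the statistic needed to apply it to the best predictor. The main theorem is in Section \ref{secMain}, and estimation of the MSE is treated in Section \ref{secEst}. Section \ref{secLim} shows what cannot be improved. Proofs are collected in the Appendix.

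\section{Design, model and predictors}\label{secModel}

Area $d$ is a set $U_d$ of $N_d$ units, $d=1,\ldots,D$. Unit $i$ has a known vector of covariates $\bx_{di}\in\RR^p$ and a log income $y_{di}$, which is observed if the unit is sampled. A \emph{population} is an arbitrary real vector $\by=(y_{di})$. The target quantities are
$$
\tau_d=N_d^{-1}\sum_{i\in U_d}T(y_{di}),\qquad d=1,\ldots,D,
$$
where $T$ is a fixed measurable function, not almost everywhere constant, with $0\le T(y)\le Ce^{C|y|}$ for some $C$. The choice $T(y)=e^y$ gives mean income. The choice $T(y)=(1-e^y/z_0)^\alpha1\{e^y<z_0\}$ gives the poverty rate, gap and severity for $\alpha=0,1,2$. Known transformations other than the logarithm can be absorbed in $T$.

Samples $s_d\subset U_d$ of fixed sizes $n_d$ are drawn independently, with positive inclusion probabilities $\pi_{di}$ and $\pi_{d,ij}$. The direct (Horvitz--Thompson) estimator of $\tau_d$ is
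$$
\ob_d=n_d^{-1}\sum_{i\in s_d}\omega_{di},\qquad \omega_{di}=q_{di}T(y_{di}),\qquad q_{di}=n_d/(N_d\pi_{di}).
$$
We write $E_\pi$ and $\MSE_\pi$ for expectation and MSE under the design with $\by$ fixed, and $V(\by)=\sum_d\MSE_\pi(\ob_d)$.

The nested error model states that, independently of the samples,
\begin{equation}\label{model}
y_{di}=\bx_{di}'\beta+u_d+e_{di},\qquad u_d\sim\cN(0,\sigma_u^2),\quad e_{di}\sim\cN(0,\sigma_e^2),
\end{equation}
with all $u_d$ and $e_{di}$ independent. The unknown parameter $\theta=(\beta,\sigma_u^2,\sigma_e^2)$ belongs to a fixed compact convex set $\Theta\subset\RR^p\times[0,\infty)\times(0,\infty)$. We write $E_\theta$ and $\MSE_\theta$ when averaging over both the model and the design. The best predictor, which is the conditional mean of $\tau_d$ given the data, is
\begin{equation}\label{bp}
\tilde\tau_d(\theta)=\frac1{N_d}\Big\{\sum_{i\in s_d}T(y_{di})+\sum_{i\in U_d\setminus s_d}T_{\sigma_d}(\bx_{di}'\beta+\gamma_d\bar r_d)\Big\}.
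\end{equation}
Here $\bar r_d$ is the sample mean of $r_{di}=y_{di}-\bx_{di}'\beta$, $\gamma_d=\sigma_u^2/(\sigma_u^2+\sigma_e^2/n_d)$, $\sigma_d^2=\sigma_u^2(1-\gamma_d)+\sigma_e^2$, and $T_\sigma(x)=E\,T(x+\sigma Z)$ for $Z\sim\cN(0,1)$. For $T(y)=e^y$, this is the predictor in Theorem 1 of Mart\'in and Molina (2014). Every predictor $\delta_d$ satisfies
\begin{equation}\label{pyth}
\MSE_\theta(\delta_d)=\MSE_\theta\{\tilde\tau_d(\theta)\}+E_\theta\{\delta_d-\tilde\tau_d(\theta)\}^2 .
\end{equation}
In particular, the gain of the best predictor over the direct estimator is $G_d(\theta)=E_\theta\{\tilde\tau_d(\theta)-\ob_d\}^2$.

For the asymptotic results we let $D\to\infty$, split the areas into $\lfloor\sqrt D\rfloor$ groups whose sizes differ by at most one, and make the following assumptions.
\begin{itemize}
\item[(H1)] $2\le n_d\le\bar n$ for a constant $\bar n$, and $\min_dN_d\to\infty$.
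\item[(H2)] The $\bx_{di}$ and $\log q_{di}$ are uniformly bounded.
\item[(H3)] $\Pr(s_d=s)=\{1+o(1)\}\,n_d!\prod_{i\in s}(\pi_{di}/n_d)$, uniformly in $d$ and in $s\subset U_d$ of size $n_d$.
\item[(H4)] For each group $F$ there is an estimator $\hat\theta_F\in\Theta$, computed from the areas outside $F$, with $E_\theta|\hat\theta_F-\theta|^4=O(D^{-2})$ uniformly in $F$ and $\theta$.
\end{itemize}
None of these assumptions restricts the population $\by$. Given (H1) and (H2), assumption (H3) holds for simple random sampling without replacement (SRS) and for Sampford's unequal probability design.

Assumption (H4) holds if the smallest eigenvalue of $D^{-1}\sum_d\sum_{i\in U_d}\pi_{di}\bx_{di}\bx_{di}'$ stays away from zero. One can then estimate $\beta$ by $(\sum_{d\notin F}\sum_{i\in U_d}\pi_{di}\bx_{di}\bx_{di}')^{-1}\sum_{d\notin F}\sum_{i\in s_d}\bx_{di}y_{di}$, estimate the variances from the average squares and within-area products of the residuals, and project onto $\Theta$. Before projection, these moment estimators are polynomials in averages of independent terms with bounded moments of all orders. The EB predictor is $\hat\tau_d^E=\tilde\tau_d(\hat\theta_F)$ for $d\in F$. Theorem \ref{main} also covers the version that uses all areas to estimate $\theta$.

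\section{Predictors with a design-based guarantee}\label{secSafe}

This section uses neither the model nor (H1)--(H4). We assume only that $\Delta_{d,ij}=\pi_{di}\pi_{dj}/\pi_{d,ij}-1\ge0$ for $i\ne j$. Let $h(\omega)=\omega/(1+\omega)$, and let $\bar h_d$ be the sample mean of $h(\omega_{di})$. The Sen--Yates--Grundy statistics
\begin{align*}
\hat v_d&=n_d^{-2}\sum_{i<j\in s_d}\Delta_{d,ij}(\omega_{di}-\omega_{dj})^2,\\
\hat c_d&=n_d^{-2}\sum_{i<j\in s_d}\Delta_{d,ij}(\omega_{di}-\omega_{dj})\{h(\omega_{di})-h(\omega_{dj})\}
\end{align*}
are nonnegative and design-unbiased for $\MSE_\pi(\ob_d)$ and $\Cov_\pi(\ob_d,\bar h_d)$. For $a>0$ and $\varepsilon\in(0,1]$, define
$$
I_d=1\{\hat c_d\ge a,\ \hat v_d\ge a^2\},\quad J=\sum_dI_d,\quad J_d=J-I_d,\quad b(j)=\frac jD\,\varepsilon^{2^{-j}} .
$$
Thus $J_d$ counts the areas other than $d$ whose samples show some dispersion. The first result is a design-based analogue of the James--Stein inequality.

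\begin{prop}\label{js}
For every population,
$$
\sum_d\MSE_\pi\{\ob_d-a\,b(J_d)\bar h_d\}\le V(\by)-\frac{a^2}DE_\pi\big\{J(J-2)\,\varepsilon^{2^{1-J}}\big\}\le(1+\varepsilon)V(\by).
$$
\end{prop}

The gain in Proposition \ref{js} may be small. We use it to pay for the errors made in deciding whether to apply a much larger correction. Let $g_d$ and $\psi_d$ be functions of the data from area $d$. We call $\psi_d$ a \emph{certificate} for the correction $g_d$ if
\begin{equation}\label{cert}
\MSE_\pi(\ob_d+g_d)-\MSE_\pi(\ob_d)\le E_\pi(\psi_d)\quad\mbox{for every population.}
\end{equation}

Take any partition of the areas into groups. For $d$ in group $F$, we allow $g_d$ and $\psi_d$ to depend also on the data outside $F$, and require (\ref{cert}) for each fixed value of those data. Suppose that $|g_d|\le L$ and $|\psi_d|+2aL\le B$ for constants $L,B>0$. Choose $t\in(0,1/6]$ and an integer $j_0\ge3$, and put
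$$
\varepsilon=\exp(-2^{j_0-1}),\quad m=\max\Big\{0,\log\frac{BD^2}{ta^2}\Big\},\quad X_d=\frac{\psi_d+2aL}B+4t .
$$
With $\Lambda(x)=\min(1,e^{-x})$, define for $d\in F$
\begin{align}
\lambda_d&=\Lambda\Big(m+t\sum_{k\in F,\,k\ne d}X_k\Big)\,\Lambda\{m-t(J_d-j_0)\}\,1\{J_d\ge j_0\},\notag\\
\hat\tau_d^S&=\ob_d+\lambda_dg_d-a\,b(J_d)\bar h_d.\label{safe}
\end{align}
The correction is applied in full when the certificates of the other areas in the group indicate a gain and enough areas show dispersion.

\begin{theo}\label{guard}
For every $D$ and every population, the predictor (\ref{safe}) satisfies
$$
\sum_d\MSE_\pi(\hat\tau_d^S)\le\{1+\exp(-2^{j_0-1})\}\,V(\by).
$$
\end{theo}

\section{Certificates for the best predictor}\label{secCert}

Theorem \ref{guard} is useful only if the certificates have negative mean under the model. Their existence rests on the next result. Part (i) says that, among all ways of generating an area at random, the normal nested error model is determined by the joint law of two units.

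Let $\mathcal Z$ be a compact metric space, let $\Xi=\mathcal Z\times[-\infty,\infty]$, and let $\mathcal P$ be the space of probability measures on $\Xi$, which is compact in the weak topology. Given a probability measure $H$ on $\mathcal Z$, let $\Pi$ be the law on $\mathcal P$ of $H\otimes\cN(u,\sigma_e^2)$, where $u\sim\cN(0,\sigma_u^2)$. We write $P^n$ for the $n$-fold product of $P$.

\begin{prop}\label{rigid}
\begin{itemize}
\item[(i)] If a probability measure $\Pi'$ on $\mathcal P$ satisfies $\int P^2\,d\Pi'(P)=\int P^2\,d\Pi(P)$, then $\Pi'=\Pi$.
\item[(ii)] For every continuous $\Phi:\mathcal P\to\RR$ and $\zeta>0$, there is a continuous $k:\Xi^2\to\RR$ such that
\begin{equation}\label{major}
\Phi(P)<\int k\,dP^2\ \mbox{ for all }P\in\mathcal P,\qquad \int\Big\{\int k\,dP^2-\Phi(P)\Big\}d\Pi(P)<\zeta .
\end{equation}
\end{itemize}
\end{prop}

To deal with unbounded incomes, we modify the correction $g_d^*(\theta)=\tilde\tau_d(\theta)-\ob_d$ made by the best predictor. With $L=D^{1/25}$, let
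\begin{equation}\label{gdef}
g_d(\theta)=\begin{cases}\min\{g_d^*(\theta),L\}&\mbox{if }\max_{i\in s_d}\omega_{di}\le L,\\ -L&\mbox{otherwise.}\end{cases}
\end{equation}
Then $|g_d(\theta)|\le L$. The correction takes its smallest value whenever an extreme unit is sampled, and this compensates for the samples that miss the unit.

\begin{theo}\label{certthm}
Under (H1)--(H3) there is a sequence $\eta_D\to0$ with the following property. For all large $D$, all $d$ and all $\theta\in\Theta$, the correction $g_d(\theta)$ has a certificate $\psi_d(\theta)$, jointly measurable in $\theta$ and the data, such that
$$
|\psi_d(\theta)|\le D^{1/10}/2,\qquad E_\theta\{\psi_d(\theta)\}\le-G_d(\theta)+\eta_D .
$$
\end{theo}

The form of the certificate depends only on the design, the covariates, $T$ and $\Theta$. In general it involves a kernel obtained from Proposition \ref{rigid}(ii), whose proof is not constructive. For mean income with all $n_d\ge4$, Remark \ref{explicit} in the Appendix gives a kernel in closed form.

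\section{Uncertainty of the safe EB predictor}\label{secMain}

For $\kappa>0$, the \emph{safe EB predictor} is (\ref{safe}) with the groups of Section \ref{secModel}, with $g_d=g_d(\hat\theta_F)$ and $\psi_d=\psi_d(\hat\theta_F)$ for $d\in F$, and with
\begin{equation}\label{tuning}
L=D^{1/25},\quad B=D^{1/10},\quad t=D^{-1/4},\quad a=D^{-1},\quad j_0=\lceil\kappa D\rceil+2 .
\end{equation}

\begin{theo}\label{main}
Assume (H1)--(H4). There is $\kappa_0>0$, with $\kappa_0=1$ when $T(y)=e^y$, such that the following holds for every $\kappa\in(0,\kappa_0)$.
\begin{itemize}
\item[(i)] There is $D_0$ such that, for all $D\ge D_0$ and every population $\by$,
$$
\sum_{d=1}^D\MSE_\pi(\hat\tau_d^S)\le\{1+\exp(-2^{\kappa D})\}\sum_{d=1}^D\MSE_\pi(\ob_d).
$$
\item[(ii)] Under model (\ref{model}), uniformly in $d$ and $\theta\in\Theta$,
$$
\MSE_\theta(\hat\tau_d^S)=\MSE_\theta(\hat\tau_d^E)+O(D^{-5/4})=\MSE_\theta\{\tilde\tau_d(\theta)\}+O(D^{-1}).
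$$
\item[(iii)] If $\hat\theta\in\Theta$ is an estimator based on all areas with $\max_FE_\theta|\hat\theta-\hat\theta_F|^4=o(D^{-2})$, then $\MSE_\theta(\hat\tau_d^S)=\MSE_\theta\{\tilde\tau_d(\hat\theta)\}+o(D^{-1})$.
\end{itemize}
\end{theo}

The condition in (iii) holds for the moment estimators of Section \ref{secModel}, since a group contains only $O(\sqrt D)$ areas. Under that condition, any second-order approximation to the model MSE of the usual EB predictor is also valid for the safe one. The gain $G_d(\theta)$ retained in (ii) is bounded away from zero, by Lemma \ref{basic} in the Appendix.

\begin{rema}\rm
As with the James--Stein estimator, the guarantee in (i) concerns the sum over the areas, and a single area may lose. The exponents in (\ref{tuning}) were chosen to keep the proof short. We do not obtain a numerical value for $D_0$ or a rate for $\eta_D$, and tuning for moderate $D$ is not studied here.
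\end{rema}

\section{Design-based estimation of the uncertainty}\label{secEst}

The certificates also give an estimator of the MSE of the safe EB predictor,
$$
\mse_d=\hat v_d+\lambda_d(\psi_d+2aL)+a^2 .
$$
In expectation it never understates the design MSE, and under the model it reports the full gain of the best predictor.

\begin{theo}\label{msethm}
Under the conditions of Theorem \ref{main}:
\begin{itemize}
\item[(i)] $E_\pi(\mse_d)\ge\MSE_\pi(\hat\tau_d^S)$ for all $D\ge D_0$, every area and every population;
\item[(ii)] $E_\theta(\mse_d)=\MSE_\theta(\hat\tau_d^S)+o(1)$, uniformly in $d$ and $\theta$;
\item[(iii)] $E_\theta\big|D^{-1}\sum_d\{\mse_d-\MSE_\theta(\hat\tau_d^S)\}\big|\to0$, uniformly in $\theta$.
\end{itemize}
\end{theo}

A single $\mse_d$ is noisy and may be negative. The quantity to report is the average over the areas. Replacing that average by its positive part preserves both its conservativeness and (iii).

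\section{Limits of the guarantee}\label{secLim}

For mean income under SRS, the theorem of Joshi (1979) shows that the factor in Theorem \ref{main}(i) cannot be one. The next result shows that the value $\kappa_0=1$ is sharp. With $\kappa<1$ the whole gain of the EB predictor is available, and with $\kappa>1$ none of it is.

\begin{theo}\label{lower}
Let $T(y)=e^y$, let the design be SRS, and assume (H1) and (H2). Suppose that predictors $\delta_1,\ldots,\delta_D$ satisfy
$$
\sum_d\MSE_\pi(\delta_d)\le\{1+\exp(-D^22^D)\}V(\by)
$$
for every population. Then $\MSE_\theta(\delta_d)\ge\MSE_\theta(\ob_d)-O(e^{-\sqrt D/3})$, uniformly in $d$ and $\theta$.
\end{theo}

One unit per area is not enough. Under SRS with all $n_d=1$, every sample is compatible with a population that is constant within areas. Such a population has $V(\by)=0$, so any predictor with a finite worst-case ratio equals the direct estimator.

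Finally, Theorem \ref{main} depends on the form of model (\ref{model}). It fails for the following model, in which only a binary variable is observed, even though there are no unknown parameters.

\begin{prop}\label{binary}
Consider SRS with all $n_d=2$ and $\min_dN_d\to\infty$, and let $\tau_d$ be the area mean of a binary variable. As the model, let the units be independent Bernoulli$(p_d)$ given $p_d$, where the $p_d$ are independent and equal $1/4$ or $1$ with probabilities $2/3$ and $1/3$. If the average model MSE of $\delta_1,\ldots,\delta_D$ exceeds that of the best predictors by $o(1)$, then for some population $\sum_d\MSE_\pi(\delta_d)>\{5/3-o(1)\}V$.
\end{prop}

\section*{APPENDIX: PROOFS}

The letters $c$ and $C$ denote positive constants that do not depend on $D$, $d$, $\theta$ or the population. Order symbols are uniform in the same sense.

\subsection*{PROOF OF PROPOSITION \ref{js}}

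The count $J_d$ is independent of $s_d$, and $|\bar h_d|\le1$. Hence the total MSE minus $V(\by)$ is at most $E_\pi(S_0)$, where
$$
S_0=\sum_d\{a^2b(J_d)^2-2a\,b(J_d)\hat c_d\}.
$$
If $J=0$, then $S_0=0$. Otherwise, since $b$ is nondecreasing and $\hat c_d\ge aI_d$,
\begin{equation}\label{S0}
S_0\le a^2\{Db(J)^2-2Jb(J-1)\}=-\frac{a^2}DJ(J-2)\,\varepsilon^{2^{1-J}} .
\end{equation}
The last expression is positive only for $J=1$. In that case it equals $\varepsilon a^2/D$, which is at most $\varepsilon\sum_d\hat v_d$. Since $\hat v_d\ge0$ and $E_\pi\sum_d\hat v_d=V(\by)$, both inequalities follow. \hfill$\Box$

\subsection*{PROOF OF THEOREM \ref{guard}}

Neither $\lambda_d$ nor $J_d$ depends on the data from area $d$. Condition on the other areas and expand the square. Using $\lambda_d^2\le\lambda_d$, inequality (\ref{cert}) and $|g_db(J_d)\bar h_d|\le L$, we obtain
\begin{equation}\label{expand}
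\MSE_\pi(\hat\tau_d^S)-\MSE_\pi(\ob_d)\le E_\pi\{\lambda_d(\psi_d+2aL)+a^2b(J_d)^2-2a\,b(J_d)\hat c_d\}.
\end{equation}
Put $x_d=(\psi_d+2aL)/B\in[-1,1]$ and $S_1=B\sum_d\lambda_dx_d$. The total excess MSE is at most $E_\pi(S_0+S_1)$. We claim that, for every sample,
\begin{equation}\label{S1}
S_1\le BDt^{-1}e^{-m}\,1\{J\ge j_0\}.
\end{equation}
If $J<j_0$, all $\lambda_d$ vanish. If $J=j_0$, then $\lambda_d\ne0$ forces $J_d=j_0$, so all $\lambda_d\le e^{-m}$ and (\ref{S1}) holds.

If $J>j_0$, all the indicators in the $\lambda_d$ equal one. For a group $F$, put
$$
X_F=\sum_{d\in F}X_d,\qquad\lambda_F=\Lambda(m+tX_F)\,\Lambda\{m-t(J-j_0)\}.
$$
The function $\log\Lambda$ is $1$-Lipschitz and $|X_d|\le2$. Therefore $|\lambda_d-\lambda_F|\le(e^{3t}-1)\lambda_F\le4t\lambda_F$ for $d\in F$, where we used $t\le1/6$. It follows that
$$
\sum_{d\in F}\lambda_dx_d\le\lambda_F\sum_{d\in F}(x_d+4t)=\lambda_FX_F\le\sup_{x\ge0}xe^{-m-tx}\le t^{-1}e^{-m}.
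$$
Summing over the groups proves (\ref{S1}).

By the choice of $m$, (\ref{S1}) gives $S_1\le(a^2/D)1\{J\ge j_0\}$. For $J\ge j_0$ we have $J(J-2)\varepsilon^{2^{1-J}}\ge3/e>1$, so (\ref{S0}) gives $S_0+S_1\le0$. For $J<j_0$ we have $S_0+S_1=S_0\le\varepsilon\sum_d\hat v_d$, as in the previous proof. Taking expectations completes the proof. \hfill$\Box$

\subsection*{PROOF OF PROPOSITION \ref{rigid}}

We use two classical theorems. By Hardy (1933), if $|f(x)|\le Ce^{-x^2/(2v)}$ almost everywhere and $|\int e^{\mathrm{i}sx}f(x)dx|\le Ce^{-vs^2/2}$ for all real $s$, then $f$ is a constant multiple of $e^{-x^2/(2v)}$. By Cram\'er (1936), if a sum of two independent random variables is normal, then so is each of them.

(i) Let $P\sim\Pi'$, and let $Q$ be its marginal on $[-\infty,\infty]$. Take $f_1$ continuous on $\mathcal Z$ with $\int f_1\,dH=0$, and $f_2$ continuous on $[-\infty,\infty]$. The quantity $E(\int f_1f_2\,dP)^2$ depends only on $E(P^2)$, so it is zero, as it is under $\Pi$. Using countable dense families of $f_1$ and $f_2$, we get $P=H\otimes Q$ almost surely. Also $E(Q)=\cN(0,\sigma_u^2+\sigma_e^2)$, so $Q$ is almost surely concentrated on $\RR$.

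Let $\varphi_Q$ be the characteristic function of $Q$, and let $Q^\circ$ be the law of the difference of two independent draws from $Q$. By hypothesis, $E(Q^\circ)=\cN(0,2\sigma_e^2)$. For any event $A$, the measure $E(Q^\circ1_A)$ is therefore bounded above by $\cN(0,2\sigma_e^2)$, and its Fourier transform satisfies
$$
0\le E\{|\varphi_Q(s)|^21_A\}\le E|\varphi_Q(s)|^2=e^{-\sigma_e^2s^2}.
$$
Hardy's theorem with $v=2\sigma_e^2$ gives $E\{|\varphi_Q(s)|^21_A\}=\Pr(A)e^{-\sigma_e^2s^2}$. Since $A$ is arbitrary, almost surely $|\varphi_Q(s)|^2=e^{-\sigma_e^2s^2}$ for all rational $s$, and hence for all $s$. By Cram\'er's theorem, $Q=\cN(u',\sigma_e^2)$ for a random $u'$. Taking characteristic functions in $E(Q)=\cN(0,\sigma_u^2+\sigma_e^2)$ shows that $u'\sim\cN(0,\sigma_u^2)$.

(ii) Let $\mathcal W\subset C(\mathcal P)$ be the linear space of functions $P\mapsto\int k\,dP^2$ with $k$ continuous. It contains the constants, so
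$$
p(f)=\inf\Big\{\int\Psi\,d\Pi:\ \Psi\in\mathcal W,\ \Psi\ge f\Big\}
$$
is a finite sublinear functional on $C(\mathcal P)$. The Hahn--Banach theorem gives a linear functional $l\le p$ with $l(\Phi)=p(\Phi)$. If $f\le0$, then $l(f)\le p(f)\le0$, so $l$ is positive. Applying $l\le p$ to $\pm\Psi$ shows that $l(\Psi)=\int\Psi\,d\Pi$ on $\mathcal W$. By the Riesz theorem, $l$ is integration against a probability measure $\Pi'$ that satisfies the hypothesis of (i). Hence $p(\Phi)=\int\Phi\,d\Pi$. Take a kernel that comes within $\zeta/3$ of the infimum and add $\zeta/3$ to it. \hfill$\Box$

\medskip
The remaining proofs use the following facts about the model.

\begin{lemm}\label{basic}
Assume (H1) and (H2), and let $W_d=C\exp(C\sum_{i\in s_d}|y_{di}|)$ with $C$ large. For $\theta,\theta'\in\Theta$:
\begin{itemize}
\item[(i)] Each moment $E_\theta(W_d^k)$ is $O(1)$. The quantities $\max_{i\in s_d}\omega_{di}$, $\tilde\tau_d(\theta')$, $|g_d^*(\theta')|$ and $|g_d(\theta')|$ are at most $W_d$, and $g_d(\theta')=g_d^*(\theta')$ when $W_d\le L$. Moreover, $|\tilde\tau_d(\theta')-\tilde\tau_d(\theta)|\le W_d|\theta'-\theta|$.
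\item[(ii)] The laws of the data from area $d$ under $\theta$ and $\theta'$ are within $C|\theta'-\theta|$ in total variation, and $|G_d(\theta')-G_d(\theta)|\le C|\theta'-\theta|^{1/2}$.
\item[(iii)] There is $c_0>0$ such that $G_d(\theta)\ge c_0$ for all large $D$.
\end{itemize}
\end{lemm}

\subsection*{PROOF OF LEMMA \ref{basic}}

(i) Differentiating the normal density shows that $T_\sigma(x)$ and its first derivatives in $(x,\sigma)$ are bounded by $Ce^{C|x|}$ for $\sigma$ in a compact subset of $(0,\infty)$. The claims follow from (\ref{bp}), (\ref{gdef}) and the convexity of $\Theta$.

(ii) Given $s_d$, the two laws are normal with Kullback--Leibler divergence at most $C|\theta'-\theta|^2$. Pinsker's inequality gives the first claim. In $G_d(\theta)=E_\theta\{g_d^*(\theta)^2\}$, changing the integrand to $g_d^*(\theta')^2$ costs $C|\theta'-\theta|$ by (i). Changing the law then costs $C|\theta'-\theta|^{1/2}$, by the Cauchy--Schwarz inequality and the bound on the fourth moment of $W_d$.

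(iii) Given $s_d$, the difference $\ob_d-\tilde\tau_d(\theta)$ equals $\sum_{i\in s_d}\nu_iT(y_{di})$ minus a function of $\sum_{i\in s_d}y_{di}$. For large $D$, the coefficients $\nu_i=(1-\pi_{di})q_{di}/n_d$ lie in $[c,C]$. Since $T$ is nonnegative and not almost everywhere constant, there is a bounded open interval $I$ on which it is not almost everywhere affine. The density of the sampled values is bounded below on $I^{n_d}$. So it is enough to bound from below the distance in $L^2(I^n)$, $2\le n\le\bar n$, between $\sum_i\nu_iT(y_i)$ and the closed subspace of functions of $\sum_iy_i$.

If this distance were zero, applying $\partial_1(\partial_1-\partial_2)$ in the sense of distributions would give $T''=0$ on $I$, a contradiction. The distance is continuous in $\nu\in[c,C]^n$, so it has a positive minimum. \hfill$\Box$

\subsection*{PROOF OF THEOREM \ref{certthm}}

Fix $\zeta\in(0,1)$. For all large $D$ we construct a certificate with $|\psi_d(\theta)|\le C_\zeta L^2$ and $E_\theta\psi_d(\theta)\le-G_d(\theta)+C\zeta$, where $C$ does not depend on $\zeta$. Since $L^2=o(D^{1/10})$, the theorem follows by letting $\zeta$ decrease slowly with $D$. We drop the index $d$ and the argument $\theta$, and write $\|\cdot\|$ for the $L^2$ norm under $E_\theta$.

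\medskip\noindent{\bf (A) Extreme units.} Let $\ob^L$ be the sample mean of $\min(\omega_i,L)$. If $\omega_i>L$, then $g=-L$ whenever $i\in s$, so $\Cov_\pi(g,1\{i\in s\})=\pi_i(-L-E_\pi g)\le0$. Hence $\Cov_\pi(g,\ob-\ob^L)\le0$, and for every population
\begin{equation}\label{stepA}
\MSE_\pi(\ob+g)-\MSE_\pi(\ob)\le E_\pi(g^2+2g\ob^L)-2E_\pi(g)E_\pi(\ob^L).
\end{equation}
It remains to bound the last term by the expectation of a statistic.

\medskip\noindent{\bf (B) Continuous approximation.} Describe unit $i$ by $\xi_i=(z_i,q_i,r_i)$, where $z_i=\bx_i'\beta$ and $r_i=y_i-z_i$. By (H2), $(z_i,q_i)$ lies in a fixed compact set $\mathcal Z$. Let $H$ give mass $p_i=\pi_i/n$ to $(z_i,q_i)$ for each $i\in U$, and note that $p_iq_i=1/N$. For a continuous compactly supported function $T^\circ$, and with $r^K=\max\{-K,\min(r,K)\}$, put
$$
\omega^\circ=\frac1n\sum_{i\in s}q_iT^\circ(z_i+r_i),\qquad
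g^\circ=\int q\,T_\sigma\Big(z+\frac\gamma n\sum_{i\in s}r_i^K\Big)dH(z,q)-\omega^\circ .
$$
These are continuous functions on $\Xi^n$. The model densities of all the $y_i$ are bounded by a multiple of one normal density, and $T$ is square integrable with respect to it. By this fact, (\ref{bp}) and Lemma \ref{basic}(i), we can choose $T^\circ$ and then any sufficiently large $K$, depending only on $\zeta$, so that for large $D$
$$
\|g-g^\circ\|\le\zeta,\qquad\|\ob^L-\omega^\circ\|\le\zeta .
$$
Define the statistic
$$
\rho=\zeta^{-1}\{(g-g^\circ)^2+(\ob^L-\omega^\circ)^2\}+\zeta\{(\ob^L)^2+(g^\circ)^2\}.
$$
Since $\|\ob^L\|\le C$ and $\|g^\circ\|\le\|g\|+1\le C$, we have $E_\theta\rho\le C\zeta$. By the inequality $|xy|\le x^2/\zeta+\zeta y^2$ and Jensen's inequality, every population satisfies
\begin{equation}\label{stepB}
|E_\pi(g)E_\pi(\ob^L)-E_\pi(g^\circ)E_\pi(\omega^\circ)|\le E_\pi\rho .
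\end{equation}

\medskip\noindent{\bf (C) A finite family of kernels.} The index $\iota=(n,\sigma_u^2,\sigma_e^2,H)$ ranges over a fixed compact set, in which $H$ may be any probability measure on $\mathcal Z$. It determines the function $g^\circ$ and the law $\Pi_\iota$ of Proposition \ref{rigid}. The function
$$
\Phi_\iota(P)=-\int g^\circ dP^n\int\omega^\circ dP^n
$$
is jointly continuous in $(\iota,P)$, and $\Pi_\iota$ is weakly continuous in $\iota$. For each $\iota$, take a kernel satisfying (\ref{major}). Both inequalities there are strict and $\mathcal P$ is compact, so the same kernel works in a neighborhood of $\iota$. Hence finitely many kernels serve all $\iota$, and they are bounded by a constant $C_\zeta$. For the given area and $\theta$, let $k$ be the first of them that works; this choice is measurable in $\theta$. Let $\bar k$ be the average of $k(\xi_i,\xi_j)$ over ordered pairs of distinct sampled units, and define
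$$
\psi=g^2+2g\ob^L+2(\bar k+\rho+\zeta).
$$
Then $|\psi|\le C_\zeta L^2$.

\medskip\noindent{\bf (D) Validity for every population.} By (H1) and (H2), a bounded number of independent draws from $(p_i)$ are distinct with probability $1-o(1)$. By (H3), the sample in random order is therefore within $o(1)$ in total variation of $n$ such draws. For an arbitrary population, let $P_\by$ give mass $p_i$ to $\xi_i$. Since $g^\circ$, $\omega^\circ$ and $k$ are bounded by $C_\zeta$,
$$
-E_\pi(g^\circ)E_\pi(\omega^\circ)=\Phi_\iota(P_\by)+o(1)\le\int k\,dP_\by^2+o(1)=E_\pi\bar k+o(1).
$$
The remainders are uniform over populations, so their sum is below $\zeta$ for large $D$. Together with (\ref{stepA}) and (\ref{stepB}), this proves (\ref{cert}).

\medskip\noindent{\bf (E) Mean under the model.} Two independent samples from the same area are disjoint with probability $1-o(1)$. Distinct units have $r_i=u+e_i$ with independent $e_i$. Hence, under the model, the joint law of the $2n$ values $\xi_i$ in the two samples is within $o(1)$ in total variation of $\int P^{2n}d\Pi_\iota$. It follows that
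$$
E_\theta\bar k=\iint k\,dP^2d\Pi_\iota+o(1),\qquad \int\Phi_\iota\,d\Pi_\iota=-E_\theta\{E_\pi(g^\circ)E_\pi(\omega^\circ)\}+o(1).
$$
Put $\tau^L=E_\pi\ob^L$. By (\ref{major}) and (\ref{stepB}), $E_\theta\bar k\le-E_\theta(g\tau^L)+C\zeta$ for large $D$. Thus
$$
E_\theta\psi\le E_\theta\{g^2+2g(\ob^L-\tau^L)\}+C\zeta .
$$
By Lemma \ref{basic}(i), $\|g-g^*\|\to0$ and $\|\tau^L-\tau\|\le\|\ob^L-\ob\|\to0$. The expectation on the right is therefore $E_\theta\{g^{*2}+2g^*(\ob-\tau)\}+o(1)=-G+o(1)$. \hfill$\Box$

\begin{rema}\label{explicit}\rm
For $T(y)=e^y$ and $n\ge4$, step (C) can be made explicit. Put
\begin{gather*}
M_j=\int e^{j\gamma r^K/n}dP,\qquad Y=\int qT^\circ(z+r)\,dP,\qquad\alpha_0=e^{\sigma^2/2}\int qe^zdH,\\
\alpha_j=e^{-j\gamma^2\sigma_e^2/n^2},\qquad R_j=M_1M_j-\alpha_jM_{j+1},\qquad 1\le j<n .
\end{gather*}
Then $\Phi_\iota=Y^2-\alpha_0YM_1^n$, and telescoping gives $|M_1^n-\alpha_1\cdots\alpha_{n-1}M_n|\le e^K\sum_j|R_j|$. Let $C_1$ be a bound for $\alpha_0|Y|$, which does not depend on $K$. The function
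$$
\Psi=Y^2-\alpha_0\alpha_1\cdots\alpha_{n-1}YM_n+\zeta+nC_1^2e^{2K}\zeta^{-1}\sum_jR_j^2
$$
is a polynomial of degree four in $P$, and $\Psi\ge\Phi_\iota$. Without the truncation at $K$, each $R_j$ would vanish $\Pi_\iota$-almost surely, so $\int R_j^2\,d\Pi_\iota\le Ce^{-cK^2}$. Hence $\int(\Psi-\Phi_\iota)\,d\Pi_\iota\le3\zeta$ for large $K$, and the $U$-statistic of degree four that estimates $\Psi$ can replace $\bar k$.
\end{rema}

\subsection*{PROOF OF THEOREM \ref{main}}

(i) Summing (H3) over the samples that contain $i$ and $j$ gives $\pi_{d,ij}=\{1+o(1)\}\pi_{di}\pi_{dj}(n_d-1)/n_d$. Hence
\begin{equation}\label{Delta}
\Delta_{d,ij}=(n_d-1)^{-1}+o(1).
\end{equation}
By (\ref{Delta}), (\ref{tuning}) and Theorem \ref{certthm}, all conditions of Theorem \ref{guard} hold for large $D$. Since $j_0-1\ge\kappa D$, this proves (i).

(ii) We first show that
\begin{equation}\label{lam}
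\Pr{}_\theta(\lambda_d\ne1)=O(D^{-8/5}).
\end{equation}
We have $\lambda_d=1$ whenever
\begin{equation}\label{two}
J_d\ge j_0+m/t\qquad\mbox{and}\qquad t\sum_{k\in F,\,k\ne d}X_k\le-m,
\end{equation}
where $m=O(\log D)$.

For the first condition, fix two sampled units $i,j$ of an area and consider the event
$$
A_\delta=\{|\omega_i-\omega_j|\ge\delta,\ \max(\omega_i,\omega_j)\le1/\delta\}.
$$
There are two bounded sets of positive measure on which $T$ is bounded and takes values separated by a positive gap. For each $y_j$ in the first set, $A_\delta$ occurs for all $y_i$ in at least one of the two sets, provided $\delta$ is a small enough constant. The density of $(y_i,y_j)$ is bounded below on bounded sets, so $\Pr_\theta(A_\delta)\ge\kappa_0$ for a constant $\kappa_0>0$. For $T(y)=e^y$, the pair $(\log\omega_i,\log\omega_j)$ is nondegenerate normal with parameters in a compact set. Then $\Pr_\theta(A_\delta)\to1$ uniformly as $\delta\to0$, and we set $\kappa_0=1$.

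In both cases we can fix $\delta$ and $\kappa'>\kappa$ with $\Pr_\theta(A_\delta)\ge\kappa'$. By (\ref{Delta}) and $a\to0$, the event $A_\delta$ in area $k$ implies $I_k=1$ for large $D$. The $I_k$ are independent and $j_0+m/t=\kappa D+o(D)$. By Hoeffding's inequality, the first condition in (\ref{two}) fails with probability at most $e^{-cD}$.

For the second condition, condition on the data outside $F$. The $\psi_k$, $k\in F$, are then independent and bounded by $B$. By Theorem \ref{certthm} and Lemma \ref{basic}(ii), their conditional means satisfy
\begin{equation}\label{psibar}
\bar\psi_k\le-G_k(\hat\theta_F)+\eta_D+CB|\hat\theta_F-\theta| .
\end{equation}
By Lemma \ref{basic}(iii), (H4) and Markov's inequality, all these means are at most $-c_0/2$, except with probability $O(B^4D^{-2})=O(D^{-8/5})$. When they are, Hoeffding's inequality shows that the average of the $\psi_k$, $k\in F\setminus\{d\}$, is at most $-c_0/4$, except with probability $\exp(-c\sqrt D/B^2)=\exp(-cD^{3/10})$. Since $aL\to0$ and $tB\to0$, it follows for large $D$ that $t\sum_{k\ne d}X_k\le-ct\sqrt D/B=-cD^{3/20}\le-m$. This proves (\ref{lam}).

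Now
$$
\hat\tau_d^S-\hat\tau_d^E=(\lambda_d-1)g_d+\{g_d(\hat\theta_F)-g_d^*(\hat\theta_F)\}-a\,b(J_d)\bar h_d .
$$
By (\ref{lam}) and Lemma \ref{basic}(i),
$$
E_\theta(\hat\tau_d^S-\hat\tau_d^E)^2\le3\big[L^2\Pr{}_\theta(\lambda_d\ne1)+4E_\theta(W_d^21\{W_d>L\})+a^2\big]=O(D^{-3/2}).
$$
Also $E_\theta\{\hat\tau_d^E-\tilde\tau_d(\theta)\}^2\le(E_\theta W_d^4\,E_\theta|\hat\theta_F-\theta|^4)^{1/2}=O(D^{-1})$. Identity (\ref{pyth}) and the Cauchy--Schwarz inequality give (ii).

(iii) In the same way, $E_\theta\{\tilde\tau_d(\hat\theta)-\hat\tau_d^E\}^2\le(E_\theta W_d^4\,E_\theta|\hat\theta-\hat\theta_F|^4)^{1/2}=o(D^{-1})$, and (\ref{pyth}) applies again. \hfill$\Box$

\subsection*{PROOF OF THEOREM \ref{msethm}}

Part (i) follows from (\ref{expand}), because $0\le b(J_d)\le1$ and $\hat c_d\ge0$.

By (\ref{lam}), $E_\theta|\mse_d-\hat v_d-\psi_d|=o(1)$. By (\ref{psibar}), Lemma \ref{basic}(ii) and (H4), $E_\theta\{\bar\psi_d+G_d(\theta)\}_+=o(1)$. Moreover,
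$$
E_\theta\hat v_d-G_d(\theta)=\MSE_\theta\{\tilde\tau_d(\theta)\}\le\MSE_\theta(\hat\tau_d^S).
$$
Combining these facts,
\begin{equation}\label{msedec}
\mse_d-\MSE_\theta(\hat\tau_d^S)\le(\hat v_d-E_\theta\hat v_d)+(\psi_d-\bar\psi_d)+\epsilon_d,\qquad E_\theta|\epsilon_d|=o(1).
\end{equation}
The right side has mean $o(1)$, and the left side has nonnegative mean by (i). This proves (ii).

Let $Z$ be the average over $d$ of the left side of (\ref{msedec}). The $\hat v_d$ are independent with bounded variances. Within a group, the $\psi_d-\bar\psi_d$ are conditionally independent, centered and bounded by $2B$, so their group average has $L^1$ norm $O(BD^{-1/4})=o(1)$. Hence $E_\theta Z_+\to0$. Since $E_\theta Z\ge0$, we get $E_\theta|Z|\le2E_\theta Z_+\to0$. \hfill$\Box$

\subsection*{PROOF OF THEOREM \ref{lower}}

Here $\omega_{di}=e^{y_{di}}$. Put $f_d=\delta_d-\ob_d$, $\varepsilon=\exp(-D^22^D)$ and $R=e^{\sqrt D}$, and list each sample in random order. Call an array $\mathbf w=(w_{dk}:k\le n_d,\ d\le D)$ \emph{regular} if its entries lie in $[1/R,R]$ and any two entries of the same area differ by at least $1/R$. Let $\Gamma(\mathbf w)$ be the expectation of $\sum_df_d^2$ over the sampled labels when the observed incomes are $\mathbf w$. We first bound $\Gamma(\mathbf w)$ for a fixed regular $\mathbf w$.

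\medskip\noindent{\bf (A) A differential inequality.} For $\mathbf t\in[-\infty,\infty]^D$, generate all incomes independently. Those of area $d$ take the values $w_{dk}$ with probabilities proportional to $\exp(t_dw_{dk})$. For $t_d=\pm\infty$ they all equal the largest or the smallest of these values. Let $\mu_d(t_d)$ be their mean, so that their variance is $\mu_d'(t_d)$ for finite $t_d$. Averaging over the population and the sample, put $Q(\mathbf t)=E_{\mathbf t}\sum_df_d^2$ and $m_d(\mathbf t)=E_{\mathbf t}f_d$. Only finitely many data sets are possible, so $Q$ is bounded.

Let $k_d=1/n_d-1/N_d\le1/2$. The score for $t_d$ is $n_d(\ob_d-\mu_d)$, and the conditional mean of $\ob_d-\tau_d$ given the data is $k_dn_d(\ob_d-\mu_d)$. For finite $t_d$, therefore,
$$
E_{\mathbf t}\{f_d(\ob_d-\tau_d)\}=k_d\,\partial m_d/\partial t_d,\qquad E_{\mathbf t}(\ob_d-\tau_d)^2=k_d\mu_d' .
$$
Both expectations vanish for infinite $t_d$. If $A$ is the set of finite coordinates of $\mathbf t$, averaging the hypothesis of the theorem gives
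\begin{equation}\label{diffineq}
Q+2\sum_{d\in A}k_d\frac{\partial m_d}{\partial t_d}\le\varepsilon\sum_{d\in A}k_d\mu_d' .
\end{equation}
Let $Q_j$ be the supremum of $Q(\mathbf t)$ over all $\mathbf t$ with $|A|=j$. Then $Q_0=0$.

\medskip\noindent{\bf (B) A recursion.} Fix $A$ with $|A|=j\ge1$, fix the infinite coordinates, and let $\ell\ge1$. Suppose $|t_d|=R\ell$. By regularity, all sampled incomes of area $d$ equal the corresponding extreme value, except with probability at most $\bar n^2e^{-\ell}$. Conditionally on that event, the data have the law obtained by making $t_d$ infinite. Hence
$$
|m_d(\mathbf t)|\le Q_{j-1}^{1/2}+\bar nQ_j^{1/2}e^{-\ell/2}.
$$
Integrating (\ref{diffineq}) over $[-R\ell,R\ell]^A$ gives
$$
\int Q\le j(2R\ell)^{j-1}\big(\varepsilon R/2+2Q_{j-1}^{1/2}+2\bar nQ_j^{1/2}e^{-\ell/2}\big).
$$
On the smaller cube $[-1/R,1/R]^A$, each $w_{dk}$ with $d\in A$ has probability at least $1/(e\bar n)$. So at every point of that cube, $Q$ is at least $(e\bar n)^{-\bar nj}$ times its supremum over $\RR^A$. Taking the supremum over $A$ and the infinite coordinates, we obtain
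$$
Q_j\le M\big(\varepsilon+Q_{j-1}^{1/2}+Q_j^{1/2}e^{-\ell/2}\big),\qquad M=(CR^2\ell)^D\ge1.
$$
Since $x\le\alpha+\alpha'\sqrt x$ implies $x\le2\alpha+\alpha'^2$, it follows that
\begin{equation}\label{rec}
\varepsilon\le e^{-\ell}\mbox{ and }Q_{j-1}\le e^{-2\ell}\quad\Longrightarrow\quad Q_j\le5M^2e^{-\ell}.
\end{equation}

\medskip\noindent{\bf (C) Induction.} Put $\ell_j=D^2(2^{k+2}-k-3)/2$, where $k=D-j$. We show that $Q_j\le e^{-\ell_j}$ for all $j$ when $D$ is large. This holds for $j=0$. For $j\ge1$, apply (\ref{rec}) with $\ell=\ell_{j-1}/2$. We have $\ell\le D^22^{k+1}\le D^22^D$, so $\varepsilon\le e^{-\ell}$. For large $D$, uniformly in $k$,
$$
\log(5M^2)\le CD(\sqrt D+k+1)\le D^2(k+2)/4=\ell-\ell_j ,
$$
which completes the induction. Thus $Q_D\le e^{-D^2/2}$. At $\mathbf t=\mathbf 0$, the array $\mathbf w$ is observed with probability at least $\bar n^{-\bar nD}$, independently of the labels. Hence $\Gamma(\mathbf w)\le C^De^{-D^2/2}$.

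\medskip\noindent{\bf (D) Return to the model.} Let $\mathcal R$ be the event that the observed array is regular. Given the labels, the sampled log incomes have a joint density bounded by $C^D$, and on $\mathcal R$ each lies in $[-\sqrt D,\sqrt D]$. For large $D$, therefore,
$$
E_\theta\Big(\sum_df_d^2\,1_{\mathcal R}\Big)\le(C\sqrt D)^{\bar nD}e^{-D^2/2}\le e^{-D^2/3}.
$$
Given $u_d$, the incomes of area $d$ are independent with densities bounded by $Ce^{-u_d}$. So two of them are within $1/R$ of each other with probability at most $C/R$. Together with the normal tail bound, this gives $\Pr_\theta(\mathcal R^c)\le CDe^{-\sqrt D}$. Since $E_\theta(\ob_d-\tau_d)^4\le C$, the Cauchy--Schwarz inequality gives
$$
\MSE_\theta(\delta_d)\ge E_\theta\{(\ob_d-\tau_d+f_d)^21_{\mathcal R}\}\ge\MSE_\theta(\ob_d)-C\Pr{}_\theta(\mathcal R^c)^{1/2}-Ce^{-D^2/6},
$$
and the theorem follows. \hfill$\Box$

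\subsection*{PROOF OF PROPOSITION \ref{binary}}

Consider a second model in which $p_d$ equals $3/4$ or $0$ with probabilities $2/3$ and $1/3$. Both models have $E(p_d)=1/2$ and $E(p_d^2)=3/8$, so they give the data the same distribution.

Up to $o(1)$, the best predictor under the first model equals $1/4$, $1/4$ or $11/12$ when the sample contains zero, one or two ones. By the analogue of (\ref{pyth}), the average mean squared distance of the $\delta_d$ from this rule is $o(1)$ under the first model, and hence under the second. Under the second model, the average MSE of the $\delta_d$ therefore tends to
$$
\frac13\cdot\frac1{16}+\frac23\Big(\frac7{16}\cdot\frac14+\frac9{16}\cdot\frac1{36}\Big)=\frac5{48},
$$
while that of the sample means tends to $E\{p_d(1-p_d)\}/2=3/48$. A bound on the ratio of design MSEs that holds for every population also holds after averaging under the second model. Any such bound is thus at least $5/3-o(1)$. \hfill$\Box$

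\section*{References}
{\small
\begin{description}\itemsep0pt
\item Acero, W., Morales, D. and Molina, I. (2026). Pseudo empirical best prediction of multiple characteristics in small areas. arXiv:2603.10136.
\item Battese, G. E., Harter, R. M. and Fuller, W. A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. \emph{J. Amer. Statist. Assoc.} 83, 28--36.
\item Berg, E. and Chandra, H. (2014). Small area prediction for a unit-level lognormal model. \emph{Comput. Statist. Data Anal.} 78, 159--175.
\item Brown, L. D. (1981). A complete class theorem for statistical problems with finite sample spaces. \emph{Ann. Statist.} 9, 1289--1300.
\item Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.} 41, 405--414.
\item Dong, Q. and Li, Z. R. (2026). Design-based cross-validation for comparing small area estimators. arXiv:2604.23464.
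\item Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II. \emph{J. Amer. Statist. Assoc.} 67, 130--139.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. \emph{J. Amer. Statist. Assoc.} 74, 269--277.
\item Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. \emph{Ann. Statist.} 10, 1017--1020.
\item Hardy, G. H. (1933). A theorem concerning Fourier transforms. \emph{J. London Math. Soc.} 8, 227--231.
\item Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp.}, 13--22.
\item Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. \emph{Ann. Math. Statist.} 23, 396--407.
\item Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. \emph{J. Amer. Statist. Assoc.} 118, 987--999.
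\item James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.
\item Jaming, P., Matolcsi, M. and R\'ev\'esz, S. G. (2009). On the extremal rays of the cone of positive, positive definite functions. \emph{J. Fourier Anal. Appl.} 15, 561--582. arXiv:0801.0941.
\item Jiang, J., Nguyen, T. and Rao, J. S. (2011). Best predictive small area estimation. \emph{J. Amer. Statist. Assoc.} 106, 732--745.
\item Joshi, V. M. (1979). Joint admissibility of the sample means as estimators of the means of finite populations. \emph{Ann. Statist.} 7, 995--1002.
\item Kawano, S., Li, Z. R. and Parker, P. A. (2026). Prediction-powered smoothing and validation for disaggregated AI evaluation. arXiv:2609.20758.
\item Mart\'in, N. and Molina, I. (2014). Best prediction under a nested error model with log transformation. arXiv:1404.5465. Journal version: Molina, I. and Mart\'in, N. (2018), \emph{Ann. Statist.} 46, 1961--1993.
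\item McCormack, A. and Hoff, P. (2020). The Stein effect for Fr\'echet means. arXiv:2009.09101.
\item Molina, I. and Rao, J. N. K. (2010). Small area estimation of poverty indicators. \emph{Canad. J. Statist.} 38, 369--385.
\item Phelps, R. R. (2001). \emph{Lectures on Choquet's Theorem}, 2nd ed. Springer.
\item Rao, J. N. K. and Rao, J. S. (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item You, Y. and Rao, J. N. K. (2002). A pseudo-empirical best linear unbiased prediction approach to small area estimation using survey weights. \emph{Canad. J. Statist.} 30, 431--439.
\end{description}}

\end{document}
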